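\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\op{\mathrm{op}}
\def\tr{\mathrm{tr}}
\def\Je{J^{\mathrm{eff}}}
\def\fs{\mathfrak s}
\def\cB{\mathcal B}
\def\cD{\mathcal D}
\def\cG{\mathcal G}
\def\cL{\mathcal L}
\def\cR{\mathcal R}

\title{Landscape and Retrieval Dynamics of a Bounded Hopfield Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network remembers a pattern if its dynamics can recover it from a cue. The theory of nonlinear learning rules, such as Parisi's rule for bounded synapses, replaces the nonlinear part of the couplings by independent Gaussian noise and then computes a free energy. We prove that this replacement is exact well beyond equilibrium. For any kernel satisfying explicit spectral and moment conditions, which we verify for Parisi's rule at every bound, the true and the effective network asymptotically realize the same joint distributions of neuron states and local fields, with the same entropies. For the learning rules in this class we deduce that the two networks have the same retrieval dynamics, from typical and from worst-case cues, and the same finite-time basin volumes on the exponential scale. This holds at any temperature, for any fixed number of steps, each updating a fixed positive fraction of the neurons. For random cues we obtain exact closed equations. Finally, we show that the replica symmetric solutions of Parisi's model are realized on the trained network by a Thouless--Anderson--Palmer iteration, which converges if and only if an explicit de Almeida--Thouless condition holds.
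\end{abstract}

\section{Introduction}

The Hopfield network \cite{Hop} stores patterns in its couplings and recalls them by letting the neurons relax from a cue. With Hebbian couplings recall breaks down above a critical load \cite{AGS}, so a network that learns indefinitely needs another rule. Parisi \cite{Par} proposed to clip each coupling at a bound $A$, and observed in simulations that recent patterns then remain attractors while old ones fade. Marinari \cite{Mar} later measured how their basins shrink with age. These observations concern the dynamics.

Except for strongly diluted networks \cite{DN}, the theory of the model has been developed mainly at equilibrium. Sompolinsky \cite{Som} argued that a synaptic nonlinearity acts as independent static noise, and van Hemmen, Keller and K\"uhn \cite{vH,vHKK} analyzed Parisi's rule with replicas. Recently Lepre \cite{Lep} wrote the resulting effective network as an age-weighted Hopfield model plus a Sherrington--Kirkpatrick term, and computed its phase diagram assuming both the Gaussian replacement and replica symmetry. The predictions were then tested by running the dynamics of the trained network.

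An identity of free energies would not justify such a test. The dynamics depends on the individual local fields, which the energy does not determine. Moreover the supposed noise is a deterministic function of the patterns, and a cue, or a trajectory, may be adapted to it.

Existing rigorous results do not cover this situation. The free energy of the linear Hopfield model has now been identified \cite{Ali,CCM}. For inner-product kernels the Gaussian replacement is known for the spectrum \cite{CS,FM}. For random features it is known for training and test errors \cite{HL,MS,Wen}, and a dynamical version has been obtained through mean field theory \cite{MLD}. Universality theorems for iterative algorithms \cite{DLS,WZF,Han} follow a single trajectory from a prescribed initial condition. Universality of locally stable states is known for independent couplings \cite{DGZ}.

Our first result, Theorem~\ref{th:land}, compares the two networks on all configurations at once. To any $k$ configurations we associate the joint empirical law of their entries, their local fields and finitely many patterns. We prove that the laws which occur, and the exponential number of ways in which they occur, are asymptotically the same in the two networks. The theorem applies to kernels on a general probability space, under hypotheses (H1)--(H3) below. The main one is that the eigenvalues of the replaced part be $o(N^{-1/2})$, and this scale cannot be improved. The key step is a central limit theorem that holds simultaneously for exponentially many linear combinations (Lemma~\ref{le:clt}).

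Our second result is the dynamical theory of every admissible learning rule, a class defined in Section~\ref{sec:eff} which contains Parisi's. Theorem~\ref{th:cues} compares the trajectories from all $2^N$ cues, and Theorem~\ref{th:dmft} solves the dynamics from a random cue. Both concern a fixed number of steps, in each of which a fixed positive fraction of the neurons is updated.

Our third result, Theorem~\ref{th:at}, gives the self-consistency equations of \cite{Lep} a meaning on the trained network that needs neither of the two assumptions made there. It also locates the de Almeida--Thouless line, a question left open in \cite{Lep}, as the exact convergence threshold of a Thouless--Anderson--Palmer (TAP) iteration. We do not claim that the Gibbs measure is replica symmetric up to this line.

Section~\ref{sec:model} defines the model and Section~\ref{sec:eff} the effective network. Section~\ref{sec:land} proves the equivalence of the landscapes, and Section~\ref{sec:dyn} treats the dynamics. Two computations are deferred to the Appendix.

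\section{The model}\label{sec:model}

The patterns $\xi^\mu\in\{-1,1\}^N$ have independent uniform entries and are labeled by their age $\mu=0,1,2,\dots$. The history of neuron $i$ is $y_i=(\xi_i^\mu)_{\mu\ge0}$. A \emph{local learning rule} is a function $F=F_N$ on $\{-1,1\}^{\mathbb N}$, and the \emph{trained network} has couplings
\begin{equation}
J_{ij}=N^{-1/2}F(y_i\circ y_j)\quad(i\ne j),\qquad J_{ii}=0,
\end{equation}
where $\circ$ is the componentwise product. The energy is $-\frac12\sigma\cdot J\sigma$.

For \emph{Parisi's rule} take integers $L$ with $L/\sqrt N\to A\in(0,\infty)$. A counter $l\in\{-L,\dots,L\}$ reads the signs $\dots,s_1,s_0$ and responds to a sign $s$ by $l\mapsto\max\{-L,\min\{L,l+s\}\}$. Its final value defines $F=l/\sqrt N$. A run of $2L$ equal signs erases the past, so $F$ is defined almost surely. The counter has its unique invariant law, which is uniform. This is the stationary regime of \cite{vHKK,Lep}.

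Fix a temperature $T=1/\beta\ge0$ and an update probability $p\in(0,1]$. The retrieval dynamics is
\begin{equation}\label{eq:dyn}
\sigma_i^{t+1}=\alpha_i^t\,\mathrm{sign}\big((J\sigma^t)_i-\tau_i^t\big)+(1-\alpha_i^t)\,\sigma_i^t .
\end{equation}
Here $\mathrm{sign}(0)=1$, the $\alpha_i^t$ are Bernoulli($p$), and $\P(\tau_i^t\le h)=\frac12(1+\tanh\beta h)$, with $\tau_i^t=0$ at $T=0$. These variables are independent of each other and of the couplings. The target is $\xi=\xi^{\mu_0}$, where $\mu_0=\lfloor x_0N\rfloor$ and $x_0\ge0$ is fixed.

We write $|a|_1=N^{-1}\sum_i|a_i|$ and $|a|_2^2=N^{-1}\sum_ia_i^2$. Constants $C$ do not depend on $N$.

\section{From the learning rule to the effective network}\label{sec:eff}

\subsection{The spectral decomposition and the effective couplings}

As in \cite{vH,Lep}, expand $F=\sum_\rho\hat F(\rho)\chi_\rho$ on the characters $\chi_\rho(s)=\prod_{\mu\in\rho}s_\mu$, with $\rho$ finite. Put $\Lambda_\rho=\sqrt N\hat F(\rho)$, $\Lambda_\mu=\Lambda_{\{\mu\}}$ and $\sigma_\eta^2=\sum_{|\rho|\ne1}\hat F(\rho)^2$. Let $Z$ be symmetric with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it, independent of everything else. The \emph{effective network} is
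\begin{equation}\label{eq:eff}
\Je_{ij}=\frac1N\sum_\mu\Lambda_\mu\xi_i^\mu\xi_j^\mu+\sigma_\eta Z_{ij}\quad(i\neq j),\qquad \Je_{ii}=0 .
\end{equation}
We call a rule \emph{admissible} if
\begin{itemize}
\item[(A1)] $\E F^4\le C$ and $|\Lambda_\mu|\le Ce^{-\mu/(CN)}$;
\item[(A2)] $\max_{|\rho|\ne1}|\Lambda_\rho|\to0$ and $\max_{\rho\ne\emptyset}|\widehat{F^2}(\rho)|\to0$;
\item[(A3)] $\Lambda_{\lfloor xN\rfloor}\to\Lambda(x)$ for every $x\ge0$, and $\sigma_\eta$ has a positive limit, denoted by the same symbol.
\end{itemize}
We set $\Lambda_\star=\Lambda(x_0)$.

\subsection{The weights of Parisi's rule}

\begin{proposition}\label{pr:parisi}
Parisi's rule is admissible for every $A>0$, and $|\Lambda_\rho|\le2/(2L+1)$ whenever $|\rho|\ne1$.
\end{proposition}

\begin{proof}
Let $l^\pm$ be the successors of $l$, and set $Pf(l)=\frac12(f(l^+)+f(l^-))$ and $Kf(l)=\frac12(f(l^+)-f(l^-))$. For half-integers $|e|<L$ put $\nabla f(e)=f(e+\frac12)-f(e-\frac12)$, and put $\nabla f=0$ at $\pm(L+\frac12)$. Then
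\[
Kf(l)=\tfrac12\big(\nabla f(l+\tfrac12)+\nabla f(l-\tfrac12)\big),\qquad
\nabla Pf(e)=\tfrac12\big(\nabla f(e+1)+\nabla f(e-1)\big).
\]
In particular $\|Kf\|_{\ell^1}$ and $\|\nabla Pf\|_{\ell^1}$ are at most $\|\nabla f\|_{\ell^1}$.

Let $w(l)=l$. Then $p_\mu=\nabla P^\mu w$ is the probability that a simple random walk, killed at $\pm(L+\frac12)$, survives $\mu$ steps. Its second difference is $2(p_{\mu+1}-p_\mu)\le0$. So $p_\mu$ is concave, its total variation is at most $2$, and $\|\nabla KP^\mu w\|_{\ell^1}\le2$.

Let $\mu<\nu$ be the two smallest elements of $\rho$, and let $l$ be the counter just before $s_\nu$ is read. Since $l$ is uniform,
\[
|\Lambda_\rho|=\big|\E\big[\chi_{\rho\setminus\{\mu,\nu\}}\,(KP^{\nu-\mu-1}KP^\mu w)(l)\big]\big|\le\frac2{2L+1}.
\]
Also $\Lambda_\emptyset=0$. Changing one sign changes the bounded function $F$ by at most $2/\sqrt N$, so $\widehat{F^2}(\rho)=O(N^{-1/2})$ uniformly in $\rho\ne\emptyset$.

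Finally $\Lambda_\mu=(2L+1)^{-1}\sum_ep_\mu(e)$ lies between $0$ and $\cos^\mu(\pi/(2L+1))$, which gives (A1). By Donsker's theorem, $\Lambda(x)$ is the probability that Brownian motion started uniformly in $[-A,A]$ stays there until time $x$. This recovers the values of \cite{vHKK,Lep}:
\[
\Lambda(x)=\frac8{\pi^2}\sum_{n\text{ odd}}n^{-2}e^{-n^2\pi^2x/(8A^2)},\qquad
\sigma_\eta^2=\frac{A^2}3-\int_0^\infty\Lambda^2\,dx\simeq0.052A^2>0.\qedhere
\]
\end{proof}

\section{Analytical results: the landscape}\label{sec:land}

\subsection{Order parameter and main theorem}

In this section $y_1,\dots,y_N$ are independent samples from a standard Borel probability space $\Omega$, which may depend on $N$. For a symmetric kernel $V$ on $\Omega^2$, let $\|V\|_r$ be its $L^r$ norm, and let $\|V\|_\op$ and $\|V\|_\tr$ be its operator and trace norms on $L^2(\Omega)$. Put $\|V\|_\square=\sup_{|f|\le1}\|Vf\|_1\le\|V\|_\op$. Products of kernels are pointwise. For $a\in\mathbb R^N$ define
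\[
[V]_{ij}=N^{-1/2}V(y_i,y_j)\mathbf 1_{i\ne j},\qquad V_a(y)=N^{-1/2}\sum_ja_jV(y,y_j).
\]
We consider symmetric kernels $W=S+R$ such that
\begin{itemize}
\item[(H1)] $\|S\|_4+\|R\|_4+\sqrt N\|S\|_\op+N^{-1/2}\|S\|_\tr\le C$;
\item[(H2)] $\sqrt N\|R\|_\op\to0$;
\item[(H3)] $\|W^2-\E W^2\|_\square+\|S^2-\E S^2\|_\square\to0$,
\end{itemize}
and we set $J=[W]$, $\sigma_\eta^2=\E R^2$ and $\Je=[S]+\sigma_\eta Z$.

For a learning rule take $W(y,y')=F(y\circ y')$, and let $S$ be its part with $|\rho|=1$. The eigenvalues of a kernel of this form are its coefficients on the characters. Moreover $\E S^4\le3(\E S^2)^2$, and the nonconstant coefficients of $S^2$ are $2\Lambda_\mu\Lambda_\nu/N$. Hence (A1) and (A2) imply (H1)--(H3), and $\Je$ is \eqref{eq:eff}.

Each site carries a \emph{mark} $\omega_i=\omega(y_i)\in\mathbb R^d$, whose law does not depend on $N$. Marks may record finitely many patterns. They may also record auxiliary noise, because adding independent coordinates to $\Omega$ changes none of the norms. For $u\in([-1,1]^k)^N$, that is, for $k$ configurations, our order parameter is the empirical law
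\[
\cL_J(u)=\frac1N\sum_i\delta_{(\omega_i,\,u_i,\,(Ju)_i)} .
\]
Laws are compared in the bounded Lipschitz metric. The set $\mathcal P(J)$ of all the $\cL_J(u)$ is a marked version of the profile of Backhausz and Szegedy \cite{BS}. Given a probability measure $\nu$ on $[-1,1]^k$ and a functional $\cG$, define the pressure
\[
\mathcal A_N(J;\cG)=\frac1N\ln\int e^{N\cG(\cL_J(u))}\,\nu^{\otimes N}(du).
\]

\begin{theorem}\label{th:land}
Assume (H1)--(H3), and fix $k$ and $\nu$. The following limits hold in probability as $N\to\infty$.
\begin{itemize}
\item[(a)] For every bounded continuous $\cG$, $\mathcal A_N(J;\cG)-\mathcal A_N(\Je;\cG)\to0$.
\item[(b)] The Hausdorff distance between $\mathcal P(J)$ and $\mathcal P(\Je)$ tends to $0$.
\end{itemize}
\end{theorem}

A functional defined only on a closed set of laws is understood to be extended by Tietze's theorem.

\begin{remark}
The scale in (H2) is sharp. Suppose that $R$ contains a mode $\rho$ whose weight $\Lambda_\rho$ has a finite nonzero limit, and take $\omega_i=u_i=\chi_\rho(y_i)$. A second moment computation gives $N^{-1}u\cdot Ju=\Lambda_\rho+o(1)$, whereas $N^{-1}u\cdot\Je u=o(1)$.
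\end{remark}

\subsection{Signal, noise and the Gaussian field}

We first show that a small set of neurons has a small effect, however it is chosen. Let $\cB_\delta=\{a\in[-1,1]^N:|a|_1\le\delta\}$, and for a matrix $M$ let $\fs_\delta(M)=\sup_{a\in\cB_\delta}|Ma|_1$.

\begin{lemma}\label{le:sparse}
For every symmetric kernel $V$ and $0<\delta\le1$,
\[
\E\sup_{a\in\cB_\delta}\|V_a\|_2^2+\E\,\fs_\delta([V])^2\le C\sqrt\delta\,\big(\|V\|_4+\sqrt N\|V\|_\op\big)^2 ,
\]
with $C$ universal. For $\delta=1$ one may replace $\|V\|_4$ by $\|V\|_2$. Moreover
\begin{equation}\label{eq:lln}
\E\sup_{a\in\cB_1}N^{-1/2}\|V_a\|_1\le\|V\|_\square+4N^{-1/2}\|V\|_2 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:sparse}.

Next write $S=\sum_n\lambda_n\,e_n\otimes e_n$ with $(e_n)$ orthonormal. For $|f|,|g|\le1$ we have $\langle f,(SR)g\rangle=\sum_n\lambda_n\langle fe_n,R(ge_n)\rangle$. Together with $R^2=W^2-S^2-2SR$, this gives
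\begin{equation}\label{eq:cut}
\|SR\|_\square\le\|S\|_\tr\|R\|_\op\to0,\qquad\|R^2-\sigma_\eta^2\|_\square\to0 .
\end{equation}

The central lemma concerns the residual field felt by a new site $y$. It says that this field is Gaussian, and independent of the mark and of the structured field, even when the coefficients are chosen after seeing $y_1,\dots,y_N$.

\begin{lemma}\label{le:clt}
For fixed $\lambda\in\mathbb R^d$ and $b<\infty$,
\[
\E\sup_{a,c\in[-b,b]^N}\Big|\E_y\Big[e^{i\lambda\cdot\omega(y)+iS_c(y)}\Big(e^{iR_a(y)}-e^{-\sigma_\eta^2|a|_2^2/2}\Big)\Big]\Big|\to0 .
\]
\end{lemma}

\begin{proof}
\emph{Reduction to $e^{O(N)}$ tests.} Let $\Pi$ project on the eigenvalues of $S$ of modulus greater than $\varepsilon/\sqrt N$. Its rank is at most $CN/\varepsilon$. The kernel $S'=(I-\Pi)S$ satisfies $\|S'\|_2^2\le C\varepsilon$ and $\sqrt N\|S'\|_\op\le\varepsilon$. Lemma~\ref{le:sparse} gives
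\[
\E\sup_c\|S_c-\Pi S_c\|_2^2\le C\varepsilon,\qquad\E\sup_c\|S_c\|_2^2\le C .
\]
So, with arbitrarily small error, $S_c$ may be replaced by a point of a deterministic net of a ball in the range of $\Pi$. This net has $e^{O(N)}$ points. By the same lemma the coordinates of $a$ may be rounded to a fixed grid. It therefore suffices to bound
\begin{equation}\label{eq:test}
\big|\E_y\big[g\,(e^{iR_a}-e^{-\sigma_\eta^2|a|_2^2/2})\big]\big|
\end{equation}
over a deterministic family of $e^{O(N)}$ pairs $(g,a)$ with $|g|\le1$.

\emph{One site.} Fix such a pair and put $E_j(y)=\exp\big(ia_jR(y,y_j)/\sqrt N+\sigma_\eta^2a_j^2/(2N)\big)$. With $R=R(y,y_j)$, Taylor's formula gives
\[
E_j-1=\frac{ia_jR}{\sqrt N}-\frac{a_j^2(R^2-\sigma_\eta^2)}{2N}+O\Big(\frac{1+|R|^3}{N^{3/2}}\Big).
\]
Hence, for any function $\psi$ that does not depend on $y_j$ and satisfies $|\psi|\le e^{\sigma_\eta^2b^2/2}$,
\begin{equation}\label{eq:one}
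\E_{y_j}\big|\E_y[\psi(E_j-1)]\big|\le\frac{\gamma_N}N,\qquad
\gamma_N=C\big(\sqrt N\|R\|_\op+\|R^2-\sigma_\eta^2\|_\square+N^{-1/2}\big)\to0 .
\end{equation}

\emph{Accepting and rejecting sites.} Start from $\psi_0=g$ and reveal $y_1,y_2,\dots$ in order. If $|\E_y[\psi_{j-1}(E_j-1)]|\le\sqrt{\gamma_N}/N$, accept $j$ and put $\psi_j=\psi_{j-1}E_j$. Otherwise reject $j$ and put $\psi_j=\psi_{j-1}$. By \eqref{eq:one}, each site is rejected with conditional probability at most $\sqrt{\gamma_N}$. For fixed $\delta>0$ and large $N$ it follows that
\[
\P(\text{more than $\delta N$ sites are rejected})\le2^N\gamma_N^{\delta N/2}.
\]
This decays faster than any exponential. So, with probability tending to one, every pair of the family has at most $\delta N$ rejected sites.

Let $a'$ be $a$ with the rejected coordinates set to zero. Then $\psi_N=g\,e^{iR_{a'}+\sigma_\eta^2|a'|_2^2/2}$, and telescoping gives $|\E_y\psi_N-\E_yg|\le\sqrt{\gamma_N}$. Since $a-a'\in b\,\cB_\delta$, the quantity \eqref{eq:test} is at most
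\[
\sqrt{\gamma_N}+b\sup_{v\in\cB_\delta}\|R_v\|_2+C\delta .
\]
Apply Lemma~\ref{le:sparse}, let $N\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsection{The interpolating model}

We now prove Theorem~\ref{th:land}. The passage from a uniform central limit theorem to universality follows the strategy of \cite{HL,MS}; we replace one row at a time, in Lindeberg's manner. Until the last step, $\cG(\cL)=\Gamma(\int\varphi\,d\cL)$, where $\varphi$ is smooth, vector valued and compactly supported, and $\Gamma$ is smooth.

Let $J^{(n)}$ be obtained from $J$ by replacing $[R]_{ij}$ with $\sigma_\eta Z_{ij}$ whenever $\min(i,j)\le n$. Thus $J^{(0)}=J$ and $J^{(N)}=\Je$. Each $J^{(n)}$ is a sum of $[S]$, $\sigma_\eta Z$, and principal submatrices of $[R]$ and $-\sigma_\eta Z$. As $\fs_\delta(Z)\le\sqrt\delta\|Z\|_\op$, Lemma~\ref{le:sparse} gives
\begin{equation}\label{eq:s}
\E\,\fs_\delta(J^{(n)})^2\le C\sqrt\delta .
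\end{equation}
If $M$ is symmetric, $a\in\cB_1$ and $|I|\le\delta N$, then $\sum_{i\in I}|(Ma)_i|\le N\fs_\delta(M)$. Distinguishing whether or not more than $\delta N$ of the $|(Ma)_i|$ exceed $b$, we get
\begin{equation}\label{eq:ui}
\sup_{a\in\cB_1}\frac1N\sum_i\big(|(Ma)_i|-b\big)_+\le\fs_\delta(M)+\frac{\fs_1(M)^2}{b\delta}.
\end{equation}

The first and the last $\varepsilon N$ steps of the interpolation alter $O(\varepsilon N)$ rows and columns. By \eqref{eq:s} they change $\E\mathcal A_N$ by $O(\varepsilon^{1/4})$. We show that each of the other steps changes it by $o(1/N)$.

\subsubsection*{The cavity increment}

Take any sequence $n=n_N\in[\varepsilon N,(1-\varepsilon)N]$, and let $M$ be either $J^{(n-1)}$ or $J^{(n)}$. Put
\[
\Phi=\int\varphi\,d\cL_M(u),\qquad h_j^\circ=\sum_{l\ne n}M_{jl}u_l,\qquad
\Phi^\circ=\frac1N\sum_{j\ne n}\varphi(\omega_j,u_j,h_j^\circ).
\]
Let $\mathcal Z$ and $\mathcal Z^\circ$ be the integrals of $e^{N\Gamma(\Phi)}$ and $e^{N\Gamma(\Phi^\circ)}$, with Gibbs averages $\langle\cdot\rangle$ and $\langle\cdot\rangle^\circ$. The cavity system is the same for both choices of $M$, and it is independent of $y_n$ and of row $n$ of $Z$. We must compare the two expectations of
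\[
X_n=\ln(\mathcal Z/\mathcal Z^\circ)=\ln\langle e^\Delta\rangle^\circ,\qquad\Delta=N\Gamma(\Phi)-N\Gamma(\Phi^\circ).
\]
Write $\nabla\varphi_j$ and $\nabla^2\varphi_j$ for the derivatives in the field at $(\omega_j,u_j,h^\circ_j)$, and set
\[
H=(H',H'')=\sum_jM_{nj}\,(u_j,\nabla\varphi_j),\qquad U=\sum_jM_{nj}^2\nabla^2\varphi_j,\qquad\varrho=\sum_jM_{nj}^2 .
\]
Taylor's formula gives $|\Delta|\le C(1+|H|+\varrho)$ and
\begin{equation}\label{eq:taylor}
N(\Phi-\Phi^\circ)=\varphi(\omega_n,u_n,H')+H''u_n+\tfrac12U(u_n,u_n)+O\Big(\sum_j|M_{nj}|^3\Big).
\end{equation}
By (H1), $\E\varrho^2\le C$, and the remainder tends to zero in mean.

\subsubsection*{Uniform integrability}

The field $H$ need not have bounded exponential moments. We use instead Jensen's inequality in both directions,
\[
\langle\Delta\rangle^\circ\le X_n\le\langle\Delta\rangle .
\]
On the left, $\E\langle|H|^2\rangle^\circ\le C$ by Lemma~\ref{le:sparse} and the independence of the cavity system. On the right, define for every site
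\[
\tilde H_i=\sum_jM_{ij}\big(u_j,\nabla\varphi(\omega_j,u_j,(Mu)_j)\big).
\]
Then $|H-\tilde H_n|\le C\varrho$. The sites $n,\dots,N$ are exchangeable in $J^{(n-1)}$, and the sites $1,\dots,n$ are exchangeable in $J^{(n)}$. In both cases
\[
\E\big\langle(|\tilde H_n|-b)_+\big\rangle\le\frac1{\varepsilon N}\,\E\sup_u\sum_i(|\tilde H_i|-b)_+ .
\]
By \eqref{eq:s} and \eqref{eq:ui}, this tends to zero as $b\to\infty$, uniformly in $N$. Hence the $X_n$ are uniformly integrable, and $H$ is tight under $\E\langle\cdot\rangle$.

\subsubsection*{The law of the increment}

Let $0\le\chi_b\le1$ be continuous, compactly supported and equal to one on $\{|H|\le b\}$. We have $\langle\chi_b(H)e^\Delta\rangle^\circ=e^{X_n}\langle\chi_b(H)\rangle$. As $b\to\infty$ this approximates $e^{X_n}$ in probability, uniformly in $N$.

Put $\bar U=(\E S^2+\sigma_\eta^2)N^{-1}\sum_{j\neq n}\nabla^2\varphi_j$. Then $\E\langle|U-\bar U|\rangle^\circ\to0$. Indeed, on expanding $M_{nj}^2$, the terms $S^2$, $SR$ and $R^2$ are handled by \eqref{eq:lln}, (H3) and \eqref{eq:cut}. The terms containing $Z_{nj}$ have conditional variance $O(1/N)$ in mean. By \eqref{eq:taylor}, for fixed $b$ the variable $\langle\chi_b(H)e^\Delta\rangle^\circ$ therefore differs by $o(1)$ in probability from the bounded variable
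\[
Y_b=\Big\langle\chi_b(H)\exp\Big(\nabla\Gamma(\Phi^\circ)\cdot\big[\varphi(\omega_n,u_n,H')+H''u_n+\tfrac12\bar U(u_n,u_n)\big]\Big)\Big\rangle^\circ .
\]

Draw $r$ replicas from the cavity measure. The moment $\E Y_b^r$ is the expectation of a fixed bounded continuous function of a tight vector, made of $\omega_n$ and the $r$ copies of $(H,u_n,\Phi^\circ,\bar U)$. Condition on the cavity system and the replicas, which fixes everything in this vector except $\omega_n$ and the copies of $H$. For $M=J^{(n-1)}$, a linear combination of the copies of $H$ has the form
\[
S_c(y_n)+R_a(y_n)+\sigma_\eta\sum_{j<n}c_jZ_{nj},\qquad a_j=c_j\mathbf 1_{j>n},
\]
with $c$ bounded and $c_n=0$. For $M=J^{(n)}$, the term $R_a(y_n)$ is replaced by an independent Gaussian of variance $\sigma_\eta^2|a|_2^2$. By Lemma~\ref{le:clt}, the characteristic functions of the two vectors differ by $o(1)$.

It follows that all moments of $Y_b$ agree asymptotically for the two choices of $M$. So its subsequential limit laws agree, and letting $b\to\infty$, so do those of $X_n$. By uniform integrability the two values of $\E X_n$ differ by $o(1)$. This is uniform in $n$, since $n_N$ was arbitrary. Summing over $n$ and letting $\varepsilon\to0$ gives
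\[
\E\mathcal A_N(J;\cG)-\E\mathcal A_N(\Je;\cG)\to0 .
\]

\subsubsection*{Conclusion of the proof}

For $J$ and $\Je$ all sites are exchangeable, so $X_1,\dots,X_N$ are uniformly integrable. Let $\mathcal F_n$ be generated by the $y_i$ and $Z_{ij}$ with $i,j\le n$. The martingale increments of $\ln\mathcal Z$ equal $\E[X_n|\mathcal F_n]-\E[X_n|\mathcal F_{n-1}]$, and are uniformly integrable too. The weak law for martingale differences gives $\mathcal A_N-\E\mathcal A_N\to0$ in $L^1$. This proves (a) for the special functionals.

By \eqref{eq:s}, with probability arbitrarily close to one, $\mathcal P(J)$ and $\mathcal P(\Je)$ lie in a fixed compact set of laws. On that set the special functionals are dense, by the Stone--Weierstrass theorem. This proves (a).

Let $\nu$ be uniform on a finite set $\mathcal U$. Then $\lambda^{-1}\mathcal A_N(J;\lambda\cG)$ is within $\lambda^{-1}\ln|\mathcal U|$ of the maximum of $\cG$. Letting $\lambda\to\infty$ in (a), we obtain
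\begin{equation}\label{eq:max}
\max_{u\in\mathcal U^N}\cG(\cL_J(u))-\max_{u\in\mathcal U^N}\cG(\cL_{\Je}(u))\to0\quad\text{in probability}.
\end{equation}
Rounding $u$ to a grid of mesh $\varepsilon$ moves its law by at most $C\varepsilon(1+\fs_1)$. So \eqref{eq:max} also holds for $\mathcal U=[-1,1]^k$. Apply it to $\cG=-\mathrm{dist}(\cdot,\cL_0)$, with $\cL_0$ ranging over a finite net of the compact set. This proves (b).\qed

\begin{remark}
By \eqref{eq:ui}, the energy $\frac\beta2\int uh\,d\cL$ can be approximated by bounded functionals, uniformly in $u$. The equality of ordinary pressures assumed in \cite{Lep} is thus contained in the case $k=1$.
\end{remark}

\section{Analytical results: the dynamics}\label{sec:dyn}

From now on the rule is admissible. The marks consist of the target $\xi_i$ and of auxiliary variables independent of the couplings.

\subsection{All cues at once}

Fix $t$ and a realization of the noise in \eqref{eq:dyn}. For $\sigma\in\{-1,1\}^N$, let $\mathcal E_J(\sigma)$ be the empirical law of $(\xi_i,\sigma_i^0,\dots,\sigma_i^t)$ along the trajectory with $\sigma^0=\sigma$.

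\begin{theorem}\label{th:cues}
For an admissible rule, any fixed $T\ge0$, $p\in(0,1]$ and $t$, and any continuous $\cG$, each of the quantities
\[
\frac1N\ln\sum_\sigma e^{N\cG(\mathcal E_J(\sigma))},\qquad\max_\sigma\cG(\mathcal E_J(\sigma))
\]
changes by $o(1)$ in probability when $J$ is replaced by $\Je$.
\end{theorem}

The first quantity gives, on the exponential scale, the number of cues with a given initial overlap that reach a given overlap at time $t$. The second gives the performance of the worst such cue. In both cases the overlaps are prescribed up to an arbitrarily small tolerance.

To prove the theorem we express ``being a trajectory'' through the order parameter. For a path $u=(u^0,\dots,u^t)$ with entries in $[-1,1]$, define the defect
\[
\cD_\varepsilon(u)=\sum_{s<t}\Big|u^{s+1}-\alpha^s\tanh\big((Ju^s-\tau^s)/\varepsilon\big)-(1-\alpha^s)u^s\Big|_1 .
\]
With the noise included in the marks, this is a bounded continuous functional of $\cL_J(u)$.

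\begin{lemma}\label{le:stab}
Let $\delta>0$. For either network, each statement below holds with probability at least $1-\delta$ for large $N$.
\begin{itemize}
\item[(i)] For a suitable $\varepsilon_0>0$ and all $\varepsilon\le\varepsilon_0$, every path with $u^0\in\{-1,1\}^N$ and $\cD_\varepsilon(u)\le\varepsilon_0$ satisfies $\sum_{s\le t}(|u^s-\sigma^s|_1+|Ju^s-J\sigma^s|_1)\le\delta$, where $\sigma$ is the trajectory from $u^0$.
\item[(ii)] For all sufficiently small $\varepsilon$, every trajectory has $\cD_\varepsilon\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $n(r)$ be the maximum, over $s<t$ and binary $\sigma$, of the fraction of sites with $|(J\sigma)_i-\tau_i^s|\le r$. We claim that for every $\delta'>0$ there is $r>0$ with $\P(n(r)>\delta')\to0$.

For fixed $\sigma$, the vector $Z\sigma$ has covariance $((N-2)I+\sigma\sigma^{\mathsf T})/N\succeq I/2$ when $N\ge4$. Since $\sigma_\eta$ has a positive limit, a union bound over $\sigma$ and over sets of sites gives $\P(n(r)>\delta')\le t\,4^N(Cr)^{\delta'N}$ for the effective network and small $r$. The claim passes to the trained network by \eqref{eq:max}, applied to a continuous function between the indicators of $[-r/2,r/2]$ and $[-r,r]$.

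A trajectory has defect at most $t(n(r)+2e^{-2r/\varepsilon})$, which gives (ii). For (i), put $d_s=|u^s-\sigma^s|_1$. Then $d_0=0$ and $|Ju^s-J\sigma^s|_1\le2\fs_{d_s/2}$. Set aside the sites where $|J\sigma^s-\tau^s|\le2r$ and those where $|Ju^s-J\sigma^s|>r$. For any $r>0$ this yields
\[
d_{s+1}\le\cD_\varepsilon(u)+d_s+2n(2r)+4\fs_{d_s/2}/r+2e^{-2r/\varepsilon}.
\]
Given a tolerance for $d_{s+1}$, choose $r$ by the claim, and then a tolerance for $d_s$ by \eqref{eq:s}. Proceeding backwards from $s=t$ determines $\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cues}]
Given $\delta$, take $\varepsilon_0$ from (i). Choose $\lambda$ with $\lambda\varepsilon_0>2\|\cG\|_\infty+(t+1)\ln2$. By (ii), choose $\varepsilon\le\varepsilon_0$ so that trajectories have $\lambda\cD_\varepsilon\le\delta$. Consider
\[
\frac1N\ln\sum_{u\text{ binary path}}e^{N(\cG-\lambda\cD_\varepsilon)} .
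\]
By Theorem~\ref{th:land}(a), it is asymptotically the same for the two networks.

Keeping only the trajectories shows that it is at least the first quantity of the theorem minus $\delta$. Conversely, the paths with defect above $\varepsilon_0$ contribute in total less than $e^{-N\|\cG\|_\infty}$. Every other path lies within $\delta$ of the trajectory with the same start, and each trajectory has at most $e^{No_\delta(1)}$ such neighbors. Since $\cG$ is uniformly continuous, the reverse inequality holds up to $o_\delta(1)$. Letting $\delta\to0$ proves the first assertion. The second follows by multiplying $\cG$ by a large constant.
\end{proof}

\subsection{The dynamical self-consistency equations}

A \emph{random cue} has $\sigma_i^0=\xi_i$ with probability $(1+m_0)/2$, independently over the sites and of the couplings. Besides \eqref{eq:dyn} we consider \emph{smooth iterations}
\begin{equation}\label{eq:smooth}
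u_i^t=f_t(\omega_i,h_i^0,\dots,h_i^{t-1}),\qquad h^t=Ju^t,
\end{equation}
where $f_t$ is continuous, takes values in $[-1,1]$, and has bounded derivatives of every order in the fields. Put
\[
\kappa_2=\sigma_\eta^2+\int_0^\infty\Lambda^2\,dx,\qquad\kappa_n=\int_0^\infty\Lambda^n\,dx\quad(n\ge3).
\]
The \emph{one-neuron process} $u^t$ follows the same update rule as a neuron of the network, with fields
\begin{equation}\label{eq:dmft}
h^t=\Lambda_\star m_t\,\xi+\sum_{s<t}\mathsf B_{ts}u^s+\zeta^t .
\end{equation}
Here $\zeta$ is a centered Gaussian process with covariance $\mathsf D$, independent of the mark, and
\begin{equation}\label{eq:self}
\begin{gathered}
m_t=\E[\xi u^t],\qquad\mathsf C_{ts}=\E[u^tu^s],\qquad\mathsf G_{ts}=\E\big[\partial u^t/\partial\zeta^s\big],\\
\mathsf B=\sum_{j\ge1}\kappa_{j+1}\mathsf G^j,\qquad
\mathsf D=\sum_{i,j\ge0}\kappa_{i+j+2}\,\mathsf G^i\,\mathsf C\,(\mathsf G^{\mathsf T})^j .
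\end{gathered}
\end{equation}
The matrix $\mathsf G$ is strictly lower triangular. So the sums are finite, and the equations determine the process recursively in $t$.

For \eqref{eq:dyn} the derivative is defined by Gaussian integration by parts: $\sum_{s'<t}\mathsf G_{ts'}\mathsf D_{s's}=\E[u^t\zeta^s]$ for $s<t$. This system is nonsingular, by the following induction. If $\mathsf C$ is positive definite up to time $t$, so is $\mathsf D\succeq\sigma_\eta^2\mathsf C$. Then $\zeta^t$ is a nondegenerate Gaussian given the past and the mark. On $\{\alpha^t=1\}$ the spin $u^{t+1}$ therefore takes both values, so it is not a linear combination of the earlier spins.

\begin{theorem}\label{th:dmft}
Consider a network trained with an admissible rule, evolving either by a smooth iteration or by \eqref{eq:dyn} from a random cue. For every fixed $t$, the empirical law of marks, states and fields up to time $t$ converges in probability to the law of the one-neuron process \eqref{eq:dmft}--\eqref{eq:self}.
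\end{theorem}

\begin{proof}
Consider first a smooth iteration, with one-neuron law $\cL_*$. Appendix~\ref{app:se} shows that $\mathrm{dist}(\cL_*,\mathcal P(\Je))\to0$ in probability. By Theorem~\ref{th:land}(b) there are paths $v$ with $\cL_J(v)\to\cL_*$ in probability. The defect
\[
\sum_{s\le t}|v^s-f_s(\omega,Jv^0,\dots,Jv^{s-1})|_1
\]
is a continuous functional that vanishes at $\cL_*$, so it tends to zero. By \eqref{eq:s}, $|v^s-u^s|_1\to0$ implies $|Jv^s-Ju^s|_1\to0$. Since the $f_s$ are Lipschitz in the fields, induction gives both limits for all $s\le t$. Hence $\cL_J(u)\to\cL_*$.

For \eqref{eq:dyn}, replace the sign by $\tanh(\cdot/\varepsilon)$. This gives a smooth iteration with $\cD_\varepsilon=0$, which approximates the true trajectory by Lemma~\ref{le:stab}(i). Its one-neuron law and its parameters converge as $\varepsilon\to0$ to those of \eqref{eq:dyn}, by induction on time. Indeed $h^s-\tau^s$ has no atom at zero, so $m$, $\mathsf C$ and $\E[u^t\zeta^s]$ converge. Then $\mathsf G$ converges because $\mathsf D$ is nonsingular.
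\end{proof}

\begin{remark}
The age of the target enters \eqref{eq:dmft}--\eqref{eq:self} only through $\Lambda_\star$. This extends to the dynamics the observation of \cite{Lep} that forgetting acts on the signal. For a flat profile and $\sigma_\eta=0$ the equations take the form known in physics for the Hebbian network \cite{GDM}.
\end{remark}

\subsection{The replica symmetric solution and the de Almeida--Thouless line}

Take Parisi's rule and $0<\beta<\infty$. With $\theta$ a standard Gaussian, the equations of \cite{Lep} read
\begin{equation}\label{eq:rs}
m=\E\tanh g,\qquad q=\E\tanh^2g,\qquad g=\beta(\Lambda_\star m+\sqrt r\,\theta),
\end{equation}
where $Q=\beta(1-q)<1$, $r=q\cR$, and
\[
\cR=\sigma_\eta^2+\int_0^\infty\frac{\Lambda^2\,dx}{(1-Q\Lambda)^2}=\sum_{i,j\ge0}\kappa_{i+j+2}Q^{i+j}.
\]
Given a solution with $q>0$, run on the trained network the iteration
\begin{equation}\label{eq:tap}
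u^0=m\xi,\qquad u^{t+1}=\tanh\beta\Big(Ju^t-\sum_{j=1}^t\kappa_{j+1}Q^ju^{t-j}+\varepsilon_t\theta^t\Big).
\end{equation}
The $\theta^t_i$ are independent standard Gaussians. The constants $\varepsilon_t^2=r-\mathsf D_{tt}$ are computed from \eqref{eq:self}, and the proof shows that they are nonnegative. Iterations of this kind, and their link with the de Almeida--Thouless condition \cite{AT}, are due to Bolthausen \cite{Bol} for independent couplings and to Opper, \c Cakmak and Winther \cite{OCW} for invariant ones; see also \cite{Fan}.

\begin{theorem}\label{th:at}
Let $(m,q)$ solve \eqref{eq:rs}, with $q>0$ and $Q<1$. All limits in $N$ are in probability. For every $t\ge1$ we have $N^{-1}\xi\cdot u^t\to m$ and $|u^t|_2^2\to q$. Moreover $\lim_{s,t\to\infty}\lim_N|u^t-u^s|_2=0$ if and only if
\begin{equation}\label{eq:at}
\beta^2\Big[\sigma_\eta^2+\int_0^\infty\frac{\Lambda(x)^2\,dx}{(1-\beta(1-q)\Lambda(x))^2}\Big]\,\E\cosh^{-4}g\ \le\ 1 .
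\end{equation}
In that case the iterates asymptotically solve the TAP equations of the trained network:
\[
\lim_{t\to\infty}\lim_N\big|u^t-\tanh\beta(Ju^t-bu^t)\big|_2=0,\qquad b=\sigma_\eta^2Q+\int_0^\infty\frac{Q\Lambda^2\,dx}{1-Q\Lambda}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:dmft} we may work with the one-neuron process. Set $\mathsf C_{ts}=0$ if an index is negative, and note that $\mathsf C_{00}=m^2<q$. Suppose that, up to time $t$, we have $m_s=m$, $\mathsf C_{ss}\le q$ and $\mathsf G_{ss'}=Q\mathbf 1_{s'=s-1}$. Then
\begin{equation}\label{eq:D}
\mathsf D_{ts}=\cR\sum_{i,j\ge0}w_{ij}\,\mathsf C_{t-i,s-j},\qquad w_{ij}=\kappa_{i+j+2}Q^{i+j}/\cR .
\end{equation}
The weights are positive and symmetric, and they sum to one. Hence $\mathsf D_{tt}\le r$. The memory term in \eqref{eq:tap} cancels the one in \eqref{eq:dmft}, which leaves
\[
u^{t+1}=\tanh\beta(\Lambda_\star m\xi+\zeta^t+\varepsilon_t\theta^t).
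\]
The noise has variance $r$. By \eqref{eq:rs} the hypothesis extends to time $t+1$, with $\mathsf C_{t+1,t+1}=q$. This proves the first assertion.

We also have $\mathsf C_{t0}=m^2$ and, for $t\ne s$,
\[
\mathsf C_{t+1,s+1}=\psi(\mathsf D_{ts}/\cR),\qquad\psi(c)=\sum_{n\ge0}c_n^2(c/q)^n,
\]
where the $c_n$ are the normalized Hermite coefficients of $\theta\mapsto\tanh g$. On $[0,q]$ the function $\psi$ is nonnegative, increasing and strictly convex. It satisfies $\psi(q)=q$, and $\psi'(q)$ is the left side of \eqref{eq:at}. By induction $0\le\mathsf C_{ts}\le q$.

Assume \eqref{eq:at}. Then $\psi(c)>c$ for $c<q$. By \eqref{eq:D} and Fatou's lemma, $c_*=\liminf_{s,t\to\infty}\mathsf C_{ts}$ satisfies $c_*\ge\psi(c_*)$, so $c_*=q$. Thus $u^t$ is Cauchy in $L^2$ and $\varepsilon_t\to0$. Since $b=\sum_{j\ge1}\kappa_{j+1}Q^j$, the TAP equations follow from \eqref{eq:tap}.

Assume now $\psi'(q)>1$. Choose $\lambda>1$ and $0<z_0\le q-m^2$ such that $q-\psi(q-z)\ge\lambda z$ on $[0,z_0]$. Choose integers $n$ and $\ell\ge2n$ such that $\lambda\bar w(1-2n/\ell)\ge1$, where $\bar w=\sum_{i,j\le n}w_{ij}$. Let $a_d=z_0(1-|d-\ell|/\ell)_+$ for $d\in\mathbb Z$. For $|j|\le n$,
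\[
\tfrac12(a_{d+j}+a_{d-j})\ge(1-2n/\ell)\,a_d .
\]
This follows from convexity if $|d-\ell|\ge n$, and from $a_d\ge z_0/2$ otherwise.

We claim that $q-\mathsf C_{ts}\ge a_{t-s}$ for all $t,s$. This is clear if $t=s$ or $\min(t,s)\le0$. For the other entries, induction on $\min(t,s)$, \eqref{eq:D} and the symmetry of $w$ give
\[
q-\mathsf C_{t+1,s+1}\ge\lambda\sum_{i,j\le n}w_{ij}\,a_{t-s-i+j}\ge a_{t-s}.
\]
Hence $\E(u^{s+\ell}-u^s)^2\ge2z_0$ for every $s\ge1$, and the iteration does not converge.
\end{proof}

\section{Conclusions}

The effective network was introduced to compute a free energy. For admissible rules, Parisi's among them, it also reproduces the joint statistics of states and fields over all configurations. Through these it gives the finite-time basins, the retrieval dynamics and the convergence threshold of the TAP iteration on the trained network.

Two questions remain open. The simulations of \cite{Lep} update one neuron at a time, which would require exchanging the limits $p\to0$ and $N\to\infty$; our stability estimate is not uniform in $p$. We have also not shown that \eqref{eq:at} marks the onset of replica symmetry breaking for the Gibbs measure near a pattern. Finally, Theorem~\ref{th:land} allows dependence among the entries of a neuron's history. It is therefore a natural tool for the problem of learning from noisy examples raised in \cite{Lep}, once (H1)--(H3) are checked in that setting.

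\appendix
\section{Detailed computations}

\subsection{Proof of Lemma~\ref{le:sparse}}\label{app:sparse}

We use decoupling and symmetrization, as in the cut norm estimates of \cite{RV}. Let $\phi\ge0$ be $1$-Lipschitz with $\phi(0)=0$, let $\epsilon_i$ be independent signs, and let $r\in\{1,2\}$. For any class of functions $f$, the symmetrization and contraction inequalities \cite{LT} give
\begin{equation}\label{eq:sym}
\Big\|\sup_f\sum_{i\in I}\phi(f(y_i))\Big\|_{L^r}\le|I|\sup_f\E\phi(f)+4\Big\|\sup_f\Big|\sum_{i\in I}\epsilon_if(y_i)\Big|\Big\|_{L^r}.
\end{equation}
By duality, the supremum in \eqref{eq:lln} equals $\sup_{|f|\le1}N^{-1}\sum_j|Vf(y_j)|$. Since $\E\|\sum_j\epsilon_jV(\cdot,y_j)\|_1\le\sqrt N\|V\|_2$, \eqref{eq:sym} proves \eqref{eq:lln}.

Next, for any symmetric kernel $U$ and any $b\ge0$, we claim that
\begin{equation}\label{eq:bil}
\Big\|\sup_{a\in\cB_\delta,\,c\in\cB_{\delta'}}\frac{c\cdot[U]a}N\Big\|_{L^r}
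\le4\Big(\delta'b+\Big\|\sup_{a\in\cB_\delta}\E_y(|U_a|-b)_+\Big\|_{L^r}+4\sqrt\delta\,\|U\|_2\Big).
\end{equation}
If $I$ is a uniformly random subset of the sites, then $c\cdot[U]a=4\E_I\sum_{i\in I}c_iU_{a\mathbf 1_{I^c}}(y_i)$. Bound each term using $c_iz\le|c_i|b+(|z|-b)_+$. Then apply \eqref{eq:sym} conditionally on $I$ and $(y_j)_{j\notin I}$. By the Cauchy--Schwarz inequality, the sum with random signs is at most
\[
\sqrt{\delta N}\Big(\sum_{j\notin I}\Big(N^{-1/2}\sum_{i\in I}\epsilon_iU(y_i,y_j)\Big)^2\Big)^{1/2}.
\]
Its $L^2$ norm is at most $N\sqrt\delta\|U\|_2$. This proves \eqref{eq:bil}.

Normalize $\|V\|_4+\sqrt N\|V\|_\op=1$, and put $D^2=\E\sup_{a\in\cB_\delta}\|V_a\|_2^2$, which is finite. Let $U$ be $\sqrt N$ times the operator square of $V$. Then $\|U\|_2\le1$, $\|U_a\|_2\le\|V_a\|_2$, and
\[
\|V_a\|_2^2=\frac1N\sum_ja_j^2\|V(\cdot,y_j)\|_2^2+\frac{a\cdot[U]a}N .
\]
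By the Cauchy--Schwarz inequality, the supremum of the first term has mean at most $\sqrt\delta$. This is the only use of $\|V\|_4$, and for $\delta=1$ the norm $\|V\|_2$ suffices.

For the second term use \eqref{eq:bil} with $r=1$, $\delta'=\delta$ and $b=2$, together with $(|z|-2)_+\le z^2/8$. We get
\[
D^2\le\sqrt\delta+8\delta+D^2/2+16\sqrt\delta,
\]
so $D^2\le50\sqrt\delta$. Finally, \eqref{eq:bil} applied to $V$ with $r=2$, $\delta'=1$ and $b=0$ gives $\|\fs_\delta([V])\|_{L^2}\le4D+16\sqrt\delta$.\qed

\subsection{Smooth iterations on the effective network}\label{app:se}

We use the state evolution theorem for symmetric first order methods of Han \cite{Han}, in the following asymptotic form.

\begin{quote}
Let $M$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Assume that the $\sqrt nM_{kl}$ are uniformly sub-Gaussian, and put $\varsigma_{kl}=\E M_{kl}^2$. Let $v^t=Mw^t$ and $w_k^t=F_k^t(v_k^0,\dots,v_k^{t-1})$, where the $F_k^t$ are deterministic and smooth, with derivatives and values at zero bounded uniformly in $k$ and $n$. Define recursively
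\[
W_k^t=F_k^t(V_k^0,\dots,V_k^{t-1}),\qquad
V_k^t=\zeta_k^t+\sum_{s<t}\Big(\sum_l\varsigma_{kl}\,\E\frac{\partial W_l^t}{\partial\zeta_l^s}\Big)W_k^s,
\]
where $\zeta_k$ is centered Gaussian with $\E\zeta_k^t\zeta_k^s=\sum_l\varsigma_{kl}\E W_l^tW_l^s$. Then, for a fixed number of steps and uniformly bounded, uniformly Lipschitz $\psi_k$, we have $n^{-1}\sum_k(\psi_k(v_k)-\E\psi_k(V_k))\to0$ in probability.
\end{quote}

Fix $\bar x>x_0$ and condition on the marks. Index $M$ by the neurons and by the patterns $\mu<\bar xN$ with $\mu\ne\mu_0$. Set $M_{ij}=\sigma_\eta Z_{ij}$, $M_{i\mu}=\xi_i^\mu/\sqrt N$ and $M_{\mu\nu}=0$.

Each time step consists of two multiplications,
\[
v^t=M(u^t,0),\qquad\tilde v^t=M\big(0,(\Lambda_\mu v_\mu^t)_\mu\big).
\]
The states are updated by the functions $f_t$ of \eqref{eq:smooth}, with fields
\[
h_i^t=\Lambda_\star m_t\xi_i+v_i^t+\tilde v_i^t-\Big(\frac1N\sum_\mu\Lambda_\mu\Big)u_i^t .
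\]
Here the $m_t$ are the deterministic numbers given by \eqref{eq:self}, and sums over $\mu$ run over the retained patterns.

Let $\mathsf C$ and $\mathsf G$ be the correlation and the response in the state evolution, averaged over the neurons. At a pattern index the theorem gives $V_\mu=\zeta_\mu+\Lambda_\mu\mathsf GV_\mu$, where $\zeta_\mu$ has covariance $\mathsf C$. So $V_\mu=(I-\Lambda_\mu\mathsf G)^{-1}\zeta_\mu$. At a neuron it gives
\[
V=\zeta'+\sigma_\eta^2\mathsf Gu,\qquad\tilde V=\zeta''+\frac1N\sum_\mu\Lambda_\mu(I-\Lambda_\mu\mathsf G)^{-1}u .
\]
The processes $\zeta'$ and $\zeta''$ are independent, because the two kinds of input have disjoint supports. Their covariances are $\sigma_\eta^2\mathsf C$ and $N^{-1}\sum_\mu\Lambda_\mu^2(I-\Lambda_\mu\mathsf G)^{-1}\mathsf C(I-\Lambda_\mu\mathsf G^{\mathsf T})^{-1}$.

The inverses are polynomials, since $\mathsf G$ is nilpotent. Expanding them yields \eqref{eq:dmft} and the formulas for $\mathsf B$ and $\mathsf D$, with $\int\Lambda^n$ replaced by $N^{-1}\sum_\mu\Lambda_\mu^n$. Now let $N\to\infty$ and then $\bar x\to\infty$. By (A1), (A3), the law of large numbers for the marks and induction on time, the empirical law of $(\omega_i,u_i,h_i)$ converges to $\cL_*$. In particular $N^{-1}\xi\cdot u^t\to m_t$.

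It remains to compare $h^t$ with the actual field. We have
\[
\Je u^t-h^t=\Big(\Lambda_{\mu_0}\frac{\xi\cdot u^t}N-\Lambda_\star m_t\Big)\xi-\frac{\Lambda_{\mu_0}}Nu^t+[S^{\rm old}]u^t,
\]
where $S^{\rm old}$ collects the patterns $\mu\ge\bar xN$. By (A1), $\|S^{\rm old}\|_2+\sqrt N\|S^{\rm old}\|_\op\to0$ as $\bar x\to\infty$, uniformly in $N$. Lemma~\ref{le:sparse} then shows that $|\Je u^t-h^t|_1\to0$ in the same double limit. Hence $\mathrm{dist}(\cL_*,\mathcal P(\Je))\to0$ in probability.\qed

\begin{thebibliography}{99}\small
\bibitem{Hop} J. J. Hopfield, \emph{Neural networks and physical systems with emergent collective computational abilities}, Proc. Natl. Acad. Sci. USA 79 (1982) 2554.
\bibitem{AGS} D. J. Amit, H. Gutfreund, H. Sompolinsky, \emph{Statistical mechanics of neural networks near saturation}, Ann. Phys. 173 (1987) 30.
\bibitem{Par} G. Parisi, \emph{A memory which forgets}, J. Phys. A 19 (1986) L617.
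\bibitem{Mar} E. Marinari, \emph{Forgetting memories and their attractiveness}, Neural Comput. 31 (2019) 503.
\bibitem{DN} B. Derrida, J.-P. Nadal, \emph{Learning and forgetting on asymmetric, diluted neural networks}, J. Stat. Phys. 49 (1987) 993.
\bibitem{Som} H. Sompolinsky, \emph{Neural networks with nonlinear synapses and a static noise}, Phys. Rev. A 34 (1986) 2571.
\bibitem{vH} J. L. van Hemmen, \emph{Nonlinear neural networks near saturation}, Phys. Rev. A 36 (1987) 1959.
\bibitem{vHKK} J. L. van Hemmen, G. Keller, R. K\"uhn, \emph{Forgetful memories}, Europhys. Lett. 5 (1988) 663.
\bibitem{Lep} A. Lepre, \emph{Thermodynamics of forgetting in a bounded Hopfield network}, arXiv:2611.08258.
\bibitem{Ali} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, \emph{Free energy of the Hopfield model}, arXiv:2611.03306.
\bibitem{CCM} F. Camilli, P. Contucci, E. Mingione, \emph{The solution of the Hopfield model with Gaussian patterns}, arXiv:2610.32618.
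\bibitem{CS} X. Cheng, A. Singer, \emph{The spectrum of random inner-product kernel matrices}, Random Matrices Theory Appl. 2 (2013).
\bibitem{FM} Z. Fan, A. Montanari, \emph{The spectral norm of random inner-product kernel matrices}, Probab. Theory Relat. Fields 173 (2019).
\bibitem{HL} H. Hu, Y. M. Lu, \emph{Universality laws for high-dimensional learning with random features}, arXiv:2009.07669.
\bibitem{MS} A. Montanari, B. Saeed, \emph{Universality of empirical risk minimization}, COLT 2022.
\bibitem{Wen} G. G. Wen, H. Hu, Y. M. Lu, Z. Fan, T. Misiakiewicz, \emph{When does Gaussian equivalence fail and how to fix it}, arXiv:2512.03325.
\bibitem{MLD} \emph{Universality and equivalence classes in machine learning dynamics}, arXiv:2612.38108.
\bibitem{DLS} R. Dudeja, Y. M. Lu, S. Sen, \emph{Universality of approximate message passing with semirandom matrices}, Ann. Probab. 51 (2023).
\bibitem{WZF} T. Wang, X. Zhong, Z. Fan, \emph{Universality of approximate message passing algorithms and tensor networks}, Ann. Appl. Probab. 34 (2024).
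\bibitem{Han} Q. Han, \emph{Entrywise dynamics and universality of general first order methods}, Ann. Statist. 53 (2025).
\bibitem{DGZ} Y. Dandi, D. Gamarnik, L. Zdeborov\'a, \emph{Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality}, arXiv:2305.03591.
\bibitem{BS} \'A. Backhausz, B. Szegedy, \emph{Action convergence of operators and graphs}, Canad. J. Math. 74 (2022).
\bibitem{GDM} E. Gardner, B. Derrida, P. Mottishaw, \emph{Zero temperature parallel dynamics for infinite range spin glasses and neural networks}, J. Physique 48 (1987) 741.
\bibitem{AT} J. R. L. de Almeida, D. J. Thouless, \emph{Stability of the Sherrington--Kirkpatrick solution of a spin glass model}, J. Phys. A 11 (1978) 983.
\bibitem{Bol} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Commun. Math. Phys. 325 (2014) 333.
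\bibitem{OCW} M. Opper, B. \c Cakmak, O. Winther, \emph{A theory of solving TAP equations for Ising models with general invariant random matrices}, J. Phys. A 49 (2016) 114002.
\bibitem{Fan} Z. Fan, \emph{Approximate message passing algorithms for rotationally invariant matrices}, Ann. Statist. 50 (2022).
\bibitem{RV} M. Rudelson, R. Vershynin, \emph{Sampling from large matrices: an approach through geometric functional analysis}, J. ACM 54 (2007).
\bibitem{LT} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces}, Springer (1991), Theorem 4.12 and Lemma 6.3.
\end{thebibliography}

\end{document}
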